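# Approximation Algorithms for Stochastic Scheduling with Any Number of Stages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shmoys and Sozio showed that the guarantee of $2+\epsilon$ for scheduling a maximum-weight set of jobs within time windows carries over to a 2-stage stochastic model. We show that it carries over to any number of stages, in polynomial time. Jobs, profits and offers to defer jobs are revealed by an arbitrarily correlated process that is unaffected by our actions, and that a "black box" can sample conditioned on any history. The starting times on offer do not decrease from one stage to the next. Given a bound $W$ on the profits, and $\lambda$ such that $W$ is at most $\lambda$ times the optimum, our policy is within a factor of $2+\epsilon$ of the optimal policy, even on unrelated machines. For fixed $\epsilon$, its expected running time is polynomial in the number of stages, the size of one scenario, and $\lambda$.

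The main step is an approximation scheme for multi-stage packing linear programs in which each variable, on arrival, need only be checked against a constant number of constraints, although it may occur in many more. Some such structure is necessary. For general multi-stage packing linear programs, we prove that polynomially many samples do not suffice for any constant guarantee, even with unlimited computation.

## 1 Introduction

Consider the manager of a communication channel over a long planning period. Each day brings new requests, new offers from other providers to take over requests, and news about future demand. Each day the manager must decide which requests to start and which to hand over. Requests, prices and news may be correlated in any way, and the only description of their distribution is a simulator, or *black box*, that extends any given history to a random complete scenario. We would like an efficient policy whose expected profit is close to $\mathrm{OPT}$, the expected profit of the best policy that knows the distribution. A policy is an *$\alpha$-approximation* if it earns at least $\mathrm{OPT}/\alpha$ in expectation.

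With one stage, this is the maximization version of $1|r_j|\sum w_jU_j$. Bar-Noy, Bar-Yehuda, Freund, Naor, & Schieber [3] and Berman & DasGupta [6] gave $(2+\epsilon)$-approximation algorithms for it. To our knowledge this is still the best published guarantee in polynomial time, although more is known for unit weights (see [2]). Shmoys & Sozio [18] obtained the same guarantee for two stages, where jobs may be deferred in the first stage and are scheduled in the second, assuming that profits grow by at most a factor of $\lambda$ in between. Their result raises the question of how much uncertainty can be added before the guarantee deteriorates. In their model, all uncertainty is resolved before the first job starts. If scheduling and learning are interleaved, each dual price becomes a conditional expectation of later prices, and nested sampling takes time exponential in the number of stages $T$.

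This obstacle is common to the work on multi-stage problems. Charikar, Chekuri, & Pál [8] gave a general sampling theorem for two stages. Gupta, Pál, Ravi, & Sinha [13] and Swamy & Shmoys [19] gave algorithms that are polynomial for constant $T$. Byrka & Srinivasan [7] removed $T$ from several performance guarantees, but not from the exponent of the running time. Long horizons have been treated for independent arrivals, where Rusmevichientong, Sumida, & Topaloglu [17] gave a 2-approximation for reusable resources, and for Markov chains with explicitly listed states [14].

For a general black box, Chen & Goldberg [10] gave an approximation scheme for optimal stopping. Its error is additive, or else relative with an exponent that depends on the variability of the largest reward. More recently, Cetin, Chen, & Goldberg [9], for packing problems with sparse columns, and Zhang & Jaillet [21], for convex problems, evaluated gradient methods recursively along the realized scenario and obtained additive error $O(\epsilon T)$. Such a bound says nothing when the optimum is much smaller than $T$, as it is when each job has many possible starting times. Moreover, the columns of a scheduling problem are not sparse.

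We show that the guarantee of $2+\epsilon$ holds for every $T$, on any number of unrelated machines. We assume that the process is unaffected by our actions, and that the starting times on offer do not decrease from stage to stage. We also assume known values $W$ and $\lambda\ge1$ such that every profit is at most $W\le\lambda\,\mathrm{OPT}$. All of this holds in the model of [18].

If a scenario lists at most $n$ options in at most $n$ stages, then the expected running time is $\lambda(n/\epsilon)^{O(1/\epsilon^3)}$. Here the processing times may also be independent random variables that are learned only by running the job. For known processing times and time windows written in binary, the bound is $\lambda n^{O(1/\epsilon^5)}$. Unlike the running time in [18], these bounds are polynomial only for fixed $\epsilon$. Under the corresponding assumptions, we also obtain $1+\epsilon$ when each job has a single option, $5+\epsilon$ for the bandwidth allocation problem of [3], and $\rho+\epsilon$ for independent sets in graphs that arrive in a $\rho$-inductively independent order, for fixed $\rho$. The last two match the deterministic guarantees of [3] and [1, 20].

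We solve the linear programming relaxation by multiplicative updates to both the primal and the dual variables, in the tradition of [12, 16]. The method acts on the whole scenario tree for $O(\log n)$ rounds. We never compute its iterates. Instead, we flip coins whose biases encode them exactly, and the cost of a flip grows by only a constant factor per round. This way of simulating an iterative method is due to Cohen & Roghani [11], who used it for local computation of unweighted matchings; a precursor appears in [15].

Such a simulation needs the load on every constraint to stay bounded, and a long job cannot afford to monitor all of the constraints in which it occurs. Our main new ingredient is a damping term that consults only a constant number of constraints per variable and nonetheless bounds every load. The fractional solution is then rounded by an online form of the coloring argument of Bar-Noy, Guha, Naor, & Schieber [4].

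One might suspect that a result of this kind holds for all packing problems. We show that it does not. For any constants $c$ and $C$, there are multi-stage packing linear programs with $n$ variables and $O(n)$ constraints per scenario, and with $\lambda=1$, for which no policy that draws $n^c$ samples is a $C$-approximation. The deterministic analogue of this problem is ordinary linear programming.

## 2 LP formulations: multi-stage stochastic models

A random process with finitely many outcomes unfolds in stages, independently of our actions. In each stage, the history determines a list of *instances*. An instance $I$ names a job and a profit $w_I\ge0$. Either it is a *deferral*, which uses no machine, or it also names a machine, a starting time $s(I)$ and a processing time $p(I)>0$. No starting time is smaller than one listed in an earlier stage.

An instance can be accepted only in its own stage; a job that is still waiting reappears with new instances. We may accept at most one instance of each job, and the intervals $[s(I),s(I)+p(I))$ accepted on a machine must be disjoint. Each scenario has at most $n\ge2$ stages and at most $n$ instances. Every profit is at most $W\le\lambda\,\mathrm{OPT}$.

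We also allow $I$ to specify only the distribution of $p(I)$. The value of $p(I)$ is then independent of everything else, and is learned by running the job. In this case $w_I$ is the expected profit, and a policy may start a job whenever it finds the machine idle.

The model of [18] has deferrals in the first stage and all other instances in the second. There we can take $W$ to be $\lambda$ times the largest deferral profit.

We assume that a scenario has size polynomial in $n$. We count a call to the black box as one step, and assume exact arithmetic and exact sampling of Bernoulli and Poisson variables with known parameters.

Order the instances of each stage by starting time, with deferrals first. A *node* is an instance together with the history in which it is listed. The nodes form a forest, and a scenario is a random path from a root with at most $n$ nodes. We write $I\preceq J$ if $I$ equals $J$ or is an ancestor of it, and let $\pi_I>0$ be the probability that the path contains $I$. Given $I$, the black box returns a path that contains each $J\succeq I$ with probability $\pi_J/\pi_I$.

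We shall work with a general packing program on such a forest. Each node $J$ *owns* a set $R(J)$ of rows, which are revealed along with it. A row $r\in R(J)$ has coefficients $a_{rI}\in[0,1]$ that vanish unless $I\preceq J$, and at least one $r\in R(J)$ has $a_{rJ}=1$. For $r\in R(J)$, put $\pi_r=\pi_J$ and $w_r=w_J$. After deleting nodes of profit zero, the program is

$$\max\ P(x)=\sum_I\pi_Iw_Ix_I\quad\text{s.t.}\quad \ell_r(x):=\sum_I a_{rI}x_I\le1\ \ \forall r,\qquad x\ge0, \tag{MLP}$$

and its dual is

$$\min\ D(y)=\sum_r\pi_ry_r\quad\text{s.t.}\quad c_I(y):=\frac1{w_I}\sum_r\frac{\pi_r}{\pi_I}a_{rI}y_r\ge1\ \ \forall I,\qquad y\ge0. \tag{MD}$$

We call $\ell_r(x)$ the *load* of $r$, and let $\mathrm{LP}$ be the optimal value. For all $x$ and $y$,

$$\sum_I\pi_Iw_Ix_Ic_I(y)=\sum_r\pi_ry_r\ell_r(x). \tag{1}$$

Every feasible $x$ has $x_I\le1$. Setting each $x_I=1/n$ is feasible, and so

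$$\sum_I\pi_Iw_I\le n\,\mathrm{LP}. \tag{2}$$

Call $x\ge0$ *admissible* if $\ell_r(x)\le1$ whenever $r\in R(J)$ and $x_J>0$. For $\rho\ge1$, the program is *$(d,\rho)$-checkable* if each node owns at most $d$ rows, and every admissible $x$ has load at most $\rho$ on every row. There is no limit on the number of rows in which a variable occurs. When $\rho=1$, admissible solutions are feasible.

In the scheduling problem, $J$ owns a *job row*, with coefficient 1 for each instance $I\preceq J$ of the same job. Unless it is a deferral, it also owns a *machine row*, with coefficient $\Pr[s(I)+p(I)>s(J)]$ for each $I\preceq J$ on the same machine.

**Lemma 1.** *The scheduling program is $(2,1)$-checkable, and $\mathrm{LP}\ge\mathrm{OPT}$.*

*Proof.* Let $x$ be admissible, and let $r\in R(J)$ have positive load. Let $J'\preceq J$ be the last node with $a_{rJ'}x_{J'}>0$, and let $r'\in R(J')$ be the row of the same kind as $r$. Then $a_{r'I}\ge a_{rI}$ for every $I\preceq J'$; for machine rows, this is because $s(J')\le s(J)$. Hence $\ell_r(x)\le\ell_{r'}(x)\le1$.

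Given a policy, let $x_I$ be the probability that it accepts $I$, conditioned on the history of $I$. Its expected profit is $P(x)$. Conditioning further on the history of some $J\succeq I$ does not change this probability, since the process is unaffected by the policy. The load of a row of $J$ is therefore a sum of conditional probabilities of disjoint events. These events are "$I$ is accepted" for the job row, and "$I$ is accepted and is running at time $s(J)$" for the machine row. Thus $x$ is feasible. ∎

## 3 An algorithm for an explicit scenario tree

We first describe the algorithm as though the whole forest could be written down. Fix a $(d,\rho)$-checkable program and $0<\epsilon\le1/10$, and set

$$\beta=\frac\epsilon d,\qquad L=\frac{6\rho}\beta,\qquad \eta=\frac\epsilon L,\qquad B=\frac{3dnL^2}{\epsilon^2},\qquad K=\Big\lceil\frac{\ln B}{\epsilon\eta}\Big\rceil .$$

Thus $K=O(d\rho\,\epsilon^{-3}\log(d\rho n/\epsilon))$. Let $h_I(x)=\sum_{r\in R(I)}\ell_r(x)$ be the total load on the rows that $I$ owns.

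---

**Algorithm 1** The damped primal-dual iteration

1. Set $x^0_I=\epsilon/n$ for each node $I$, and $y^0_r=\epsilon w_r/(dn)$ for each row $r$.
2. For $k=0,\dots,K-1$, set
$$x_I^{k+1}=x_I^k\exp\big(\eta\,[\,1-c_I(y^k)-\beta h_I(x^k)\,]\big), \tag{3}$$
$$y_r^{k+1}=y_r^k\,e^{-\eta}\big(2-e^{-\eta\ell_r(x^{k+1})}\big). \tag{4}$$
3. Return $\bar x=\frac1K\sum_{k=0}^{K-1}x^k$ and $\bar y=\frac1K\sum_{k=0}^{K-1}y^k$.

---

Roughly, a primal variable grows while its dual constraint is violated, and a price grows while its row is overloaded. The factor in (4) is close to $e^{\eta(\ell_r-1)}$; its exact form is chosen with Section 4 in mind. Prices start out small, so they react too slowly to keep the loads bounded. That is the task of the damping term $\beta h_I$. It stops the growth of $x_I$ in any round in which the rows of $I$ are heavily loaded. On the other hand, it averages only $O(\epsilon)$ if those rows are nearly satisfied on average.

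Since $e^\eta\le2$, we have

$$e^\eta-e^{-\eta}=(e^\eta+1)(1-e^{-\eta})\le3(1-e^{-\eta}). \tag{5}$$

**Lemma 2.** *For all $k$ and $r$, $\ell_r(x^k)\le L$. Hence $x_I^k\le L$ and $P(x^k)\le L\cdot\mathrm{LP}$.*

*Proof.* The initial loads are at most $\epsilon$. Suppose that the claim holds for $k$. Let $z$ agree with $x^k$ on the nodes with $h_I(x^k)\le2/\beta$, and be zero elsewhere. Then $\beta z/2$ is admissible, and so $\ell_r(z)\le2\rho/\beta=L/3$ for every row $r$. The update (3) multiplies the variables in the support of $z$ by at most $e^\eta$, and all others by at most $e^{-\eta}$. By (5),

$$\ell_r(x^{k+1})\le e^{-\eta}\ell_r(x^k)+(e^\eta-e^{-\eta})\ell_r(z)\le e^{-\eta}L+(1-e^{-\eta})L=L .$$

The other two claims follow because $x^k/L$ is feasible. ∎

**Lemma 3.** *We have $D(y^K)\le3L\cdot\mathrm{LP}$ and $D(\bar y)\le e^\eta P(\bar x)+\epsilon\,\mathrm{LP}$.*

*Proof.* From (4), $y_r^{k+1}\le e^{-\eta}y_r^k+\eta y_r^k\ell_r(x^{k+1})$. From (3), $x_I^{k+1}(1+\eta c_I(y^k))\le e^\eta x_I^k$. Let $\Phi_k=P(x^k)+D(y^k)$. Using (1), we obtain

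$$\Phi_{k+1}\le\sum_I\pi_Iw_Ix_I^{k+1}\big(1+\eta c_I(y^k)\big)+e^{-\eta}D(y^k)\le e^\eta P(x^k)+e^{-\eta}D(y^k). \tag{6}$$

By (2), $\Phi_0\le2\epsilon\,\mathrm{LP}$. By (5) and Lemma 2, the right-hand side of (6) is at most $e^{-\eta}\Phi_k+(1-e^{-\eta})\,3L\cdot\mathrm{LP}$. The first claim follows by induction.

Summing (6) over $k$, and using $\Phi_K\ge0$, gives

$$K(1-e^{-\eta})D(\bar y)\le\Phi_0+K(e^\eta-1)P(\bar x).$$

Since $K(1-e^{-\eta})\ge K\eta/2\ge2$, the second claim follows. ∎

Call a node $I$ *good* if $\ell_r(\bar x)\le1+3\epsilon$ for all $r\in R(I)$, and *bad* otherwise.

**Theorem 1.** *For every $(d,\rho)$-checkable program, $\sum_{I\text{ good}}\pi_Iw_I\bar x_I\ge(1-7\epsilon)\,\mathrm{LP}$.*

*Proof.* We first show that the bad nodes are negligible. For $0\le z\le\epsilon$, we have $\ln(2-e^{-z})\ge z-z^2\ge(1-\epsilon)z$. By Lemma 2, this applies to $z=\eta\ell_r(x^k)$. Also, $\sum_{k=1}^K\ell_r(x^k)\ge K\ell_r(\bar x)-\epsilon$. Thus, if $\ell_r(\bar x)>1+3\epsilon$, then

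$$\ln\frac{y_r^K}{y_r^0}\ge\eta K\big((1-\epsilon)(1+3\epsilon)-1\big)-\eta\epsilon\ge\epsilon\eta K\ge\ln B,$$

and so $y_r^K\ge3L^2w_r/\epsilon$. Each bad node owns such a row, and Lemma 3 gives

$$\sum_{I\text{ bad}}\pi_Iw_I\le\frac\epsilon L\,\mathrm{LP}. \tag{7}$$

Next we show that $\bar y$ nearly satisfies the dual constraints of the good nodes. Since $c_I$ and $h_I$ are linear, (3) and Lemma 2 give

$$\eta K\big[1-c_I(\bar y)-\beta h_I(\bar x)\big]=\ln\frac{x_I^K}{x_I^0}\le\ln\frac{Ln}\epsilon\le\epsilon\eta K .$$

If $I$ is good, then $\beta h_I(\bar x)\le\epsilon(1+3\epsilon)\le2\epsilon$, and hence $c_I(\bar y)\ge1-3\epsilon$.

Let $x^*$ be optimal for (MLP). By (7), the good nodes contribute at least $(1-\epsilon)\mathrm{LP}$ to $P(x^*)$. By (1),

$$D(\bar y)\ge\sum_I\pi_Iw_Ix_I^*c_I(\bar y)\ge(1-4\epsilon)\,\mathrm{LP}.$$

Lemma 3 now yields $P(\bar x)\ge e^{-\eta}(1-5\epsilon)\mathrm{LP}\ge(1-6\epsilon)\mathrm{LP}$. Since $\bar x_I\le L$, inequality (7) shows that the bad nodes contribute at most $\epsilon\,\mathrm{LP}$ to $P(\bar x)$. ∎

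## 4 An algorithm that uses only the black box

Suppose now that all profits lie in a known range $[W/\Lambda,W]$. We need $\bar x_I$ only for the nodes of the realized path. Define

$$\alpha_I^k=\frac{x_I^{k+1}}{2x_I^k}=\frac{e^\eta}2\;e^{-\eta c_I(y^k)}\;e^{-\eta\beta h_I(x^k)},\qquad \gamma_r^k=\frac{y_r^{k+1}}{2y_r^k}=e^{-\eta}\Big(1-\tfrac12e^{-\eta\ell_r(x^{k+1})}\Big).$$

Then $\alpha_I^k\in[0,1]$, $\gamma_r^k\in[1/4,1]$, and

$$x_I^k=2^kx_I^0\prod_{i<k}\alpha_I^i,\qquad y_r^k=2^ky_r^0\prod_{i<k}\gamma_r^i. \tag{8}$$

We construct coins that succeed with probability exactly $\alpha^k_I$ and $\gamma^k_r$. The idea is that $e^{-z}$ is the probability that a Poisson variable of mean $z$ is zero, and (8) lets us generate the required Poisson variables by thinning.

In Algorithm 2, a *token* flips its coins in order and stops at the first failure. It *survives* if there is no failure. Every flip and every call uses fresh randomness. We write $a_r$ for the vector of coefficients of row $r$.

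---

**Algorithm 2** Coins for the iterates

**Coin $\alpha_I^k$.** Succeed if a coin of bias $e^\eta/2$, the call Price$(I,k)$, and the call Load$(\eta\beta\sum_{r\in R(I)}a_r,\ k)$ all succeed.

**Coin $\gamma_r^k$.** Fail with probability $1-e^{-\eta}$. Otherwise, fail if and only if a fair coin and the call Load$(\eta a_r,\ k+1)$ both succeed.

**Load$(b,k)$.** For each $I$ in the support of $b$, create a Poisson number of tokens with mean $2^kb_Ix_I^0$. Each of them flips $\alpha_I^0,\dots,\alpha_I^{k-1}$. Succeed if no token survives.

**Price$(I,k)$.** Repeat the following steps a Poisson number of times, with mean $2^k\eta\epsilon W/w_I$.

1. Draw a path through $I$ from the black box.
2. Choose $(i,j)\in\{1,\dots,n\}\times\{1,\dots,d\}$ uniformly. If the path has an $i$th node and this node has a $j$th row $r$, create a token with probability $a_{rI}w_r/W$.
3. The token, if any, flips $\gamma_r^0,\dots,\gamma_r^{k-1}$. If it survives, stop at once and fail.

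Succeed if no token has survived.

---

**Lemma 4.** *The coins $\alpha_I^k$ and $\gamma_r^k$ have the stated biases, and one flip takes expected time $36^k\Lambda\,\mathrm{poly}(n,d)$.*

*Proof.* We use induction in the order $\alpha^0,\gamma^0,\alpha^1,\gamma^1,\dots$, in which each coin calls only earlier ones. By (8), the number of survivors in Load$(b,k)$ is Poisson with mean $b\cdot x^k$. Hence this call succeeds with probability $e^{-b\cdot x^k}$.

Stopping early does not change the outcome of Price$(I,k)$. Without it, the numbers of tokens for the various rows $r$ would be independent Poisson variables with means

$$\frac{2^k\eta\epsilon W}{w_I}\cdot\frac{\pi_r}{\pi_I}\cdot\frac1{dn}\cdot\frac{a_{rI}w_r}W=\frac\eta{w_I}\cdot\frac{\pi_r}{\pi_I}\,a_{rI}\,2^ky_r^0 .$$

By (8), the number of survivors would be Poisson with mean $\eta c_I(y^k)$. This proves that the biases are correct.

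Now we count the recursive flips of index $i<k$. In Load$(b,k)$, their expected number is $2^{k-i}\,b\cdot x^i$. By Lemma 2, both kinds of vector $b$ that we use satisfy $b\cdot x^i\le\eta L\le1$, and so this number is at most $2^{k-i}$.

In Price$(I,k)$, a token that is about to flip its coin of index $i$ goes on to survive with probability at least $4^{-(k-i)}$, and this ends the call. The expected number of such flips is thus at most $4^{k-i}$, however large $c_I(y^i)$ may be.

Let $A_k$ and $\Gamma_k$ be the largest expected times of the coins $\alpha^k$ and $\gamma^k$. Apart from recursive flips, each takes expected time at most $2^kU$, where $U=\Lambda\,\mathrm{poly}(n,d)$. The decision to make a flip is independent of the randomness used within it. Writing $S_k=2^kU+\sum_{i<k}4^{k-i}(A_i+\Gamma_i)$, we therefore have

$$A_k\le S_k,\qquad \Gamma_k\le2^kU+\sum_{i\le k}2^{k+1-i}A_i\le S_k+2A_k .$$

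Hence $A_k+\Gamma_k\le4S_k$. Since $\sum_{i<k}4^{k-i}36^i\le36^k/8$, induction gives $A_k+\Gamma_k\le8U\cdot36^k$. ∎

**Theorem 2.** *Consider a $(d,\rho)$-checkable program in the black box model, with profits in a known range $[W/\Lambda,W]$. For every $\epsilon\in(0,1)$, there is a randomized policy that assigns a value $\hat x_J$ to each node as it arrives, such that $\hat x$ is always admissible and $E[\sum_Jw_J\hat x_J]\ge(1-\epsilon)\mathrm{LP}$, where the sum is over the realized path. Its expected running time is $\Lambda\,(d\rho n/\epsilon)^{O(d\rho/\epsilon^3)}$.*

*Proof.* We prove the bound $(1-13\epsilon)\mathrm{LP}$ for $\epsilon\le1/10$, and the theorem follows by rescaling $\epsilon$.

When $J$ arrives, choose $k\in\{0,\dots,K-1\}$ uniformly and flip $\alpha_J^0,\dots,\alpha_J^{k-1}$. Record $2^kx_J^0$ if all flips succeed, and 0 otherwise. By (8), this is an unbiased estimate of $\bar x_J$, and it lies in $[0,2^K]$. By Hoeffding's inequality, the mean of $O(4^K(n/\epsilon)^2\log(n/\epsilon))$ such estimates is within $\epsilon/n$ of $\bar x_J$ with probability at least $1-\epsilon/n$.

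Subtract $\epsilon/n$ from this mean, and let $z_J$ be the positive part of the result. Set $\hat x_J=z_J/(1+3\epsilon)$ if this satisfies the rows in $R(J)$, and set $\hat x_J=0$ otherwise. Then $\hat x$ is admissible, and the time bound follows from Lemma 4.

Condition on the path containing a good node $J$. With probability at least $1-\epsilon$, we have $\bar x_I-2\epsilon/n\le z_I\le\bar x_I$ for all $I\preceq J$, and in that case $J$ passes its check. By Theorem 1 and (2), the expected profit is at least

$$\frac{1-\epsilon}{1+3\epsilon}\sum_{J\text{ good}}\pi_Jw_J\Big(\bar x_J-\frac{2\epsilon}n\Big)\ge\frac{(1-\epsilon)(1-9\epsilon)}{1+3\epsilon}\,\mathrm{LP}\ge(1-13\epsilon)\,\mathrm{LP}. \qquad ∎$$

## 5 Algorithms for the scheduling problems

To round $\hat x$ as it is produced, we maintain many schedules side by side, and carry out one of them chosen at random.

**Theorem 3.** *For the multi-stage scheduling problem of Section 2, with any number of stages and machines, there is a $(2+\epsilon)$-approximation in the black box model with expected running time $\lambda(n/\epsilon)^{O(1/\epsilon^3)}$. If no scenario has two instances of the same job, the guarantee is $1+\epsilon$.*

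*Proof.* Ignore all instances of profit less than $\epsilon W/(\lambda n)$. In any scenario, their total profit is at most $\epsilon\,\mathrm{OPT}$. By Lemma 1, the program on the remaining instances is $(2,1)$-checkable and has $\mathrm{LP}\ge(1-\epsilon)\mathrm{OPT}$. Apply Theorem 2 with $\Lambda=\lambda n/\epsilon$ to obtain a feasible $\hat x$.

Let $M=\lceil n/\epsilon^3\rceil$ and $m_J=\lfloor M\hat x_J\rfloor$. Maintain $2M+\lceil\epsilon M\rceil$ schedules. When $J$ arrives, add it to the first $m_J$ schedules in which its job is unused and its machine, if any, is idle at time $s(J)$. If there are fewer such schedules, add it to all of them.

One schedule, chosen uniformly in advance, is the real one. In the others, random processing times are simulated independently. The joint distribution of the schedules does not depend on which is real, so our expected profit is their average expected profit.

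Condition on the path and on $\hat x$. By the job row of $J$, its job is already used in at most $M-m_J$ schedules. To bound the number with a busy machine, give each instance $I$ its own $m_I$ independent draws of $p(I)$, to be used by the schedules that receive it. The number of busy schedules is at most the number of draws, for earlier instances $I$ on this machine, with $s(I)+p(I)>s(J)$. This is a sum of independent indicators, and by the machine row its mean is at most $M-m_J$. By Chebyshev's inequality, it exceeds $M-m_J+\epsilon M$ with probability at most $1/(\epsilon^2M)\le\epsilon$.

Thus $J$ is added to $m_J$ schedules with probability at least $1-\epsilon$. Using $m_J\ge M\hat x_J-1$ and (2), the expected profit is at least

$$\frac{(1-\epsilon)\big((1-\epsilon)M-n\big)}{2M+\lceil\epsilon M\rceil}\,\mathrm{LP}\ge\frac{1-O(\epsilon)}2\,\mathrm{OPT}.$$

If each job has only one instance, then the job of $J$ is unused in every schedule, and $M+\lceil\epsilon M\rceil$ schedules suffice. Rescaling $\epsilon$ completes the proof. ∎

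Listing every starting time gives only a pseudopolynomial algorithm for jobs with time windows. Suppose instead that a stage lists deferrals and *requests*. A request is like an instance with a known processing time, except that it may start at any time in a given closed range. The ranges of a stage end no later than those of later stages begin, so a window that spans several stages gives one request in each. Now $n$ bounds the number of stages, and of requests and deferrals, in a scenario. This is the *multi-stage stochastic* $R|r_j|\sum w_jU_j$.

**Theorem 4.** *For the multi-stage stochastic maximization version of $R|r_j|\sum w_jU_j$, given $W$ and $\lambda$ as above, there is a $(2+\epsilon)$-approximation in the black box model with expected running time $\lambda n^{O(1/\epsilon^5)}$.*

*Proof.* Let $\kappa=\lceil2/\epsilon\rceil$. A *candidate* is an endpoint of a range seen so far, plus at most $\kappa(\kappa+2)$ terms of the form $ip/n$, where $i\in\{0,\dots,n^2\}$ and $p$ is a processing time seen so far. Replace each request by one instance for each candidate in its range. This gives $n^{O(\kappa^2)}$ instances. By Theorem 3, it suffices to show that the optimum remains at least $(1-\epsilon)\mathrm{OPT}$.

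Simulate an optimal policy, and modify its schedule stage by stage, separately on each machine. The *anchor* of a job is the largest endpoint in its stage that does not exceed its starting time. A *block* consists of the jobs with the same stage and anchor. Every job may be moved back as far as its anchor.

Call the jobs of a block other than the first and the last its *middle* jobs. They start strictly after the anchor, so their ranges extend at least to the next endpoint. Hence they may start anywhere between the anchor and the original start of the last job.

Number the blocks consecutively over all stages, and delete those in a random residue class modulo $\kappa$. In each remaining block with more than $\kappa$ middle jobs, delete one of the $\kappa$ longest middle jobs at random. Let $p$ be the length of the $\kappa$th longest, and pad each middle job outside the $\kappa$ longest to the next multiple of $p/n$. The padding totals at most $p$, so the block does not get longer. Each job is deleted with probability at most $2/\kappa\le\epsilon$.

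Run each remaining block in its original order without gaps, beginning at its anchor or at the end of the previous remaining block, whichever is later. By induction, its first and last jobs start no later than before. Thus every job starts within its range.

The first block starts at its anchor. So does a block that follows a deleted one, since all earlier blocks end by the time the deleted block began. Every starting time is therefore an anchor plus contributions from at most $\kappa$ blocks. Each block contributes at most $\kappa+2$ terms, where its padded jobs together count as one. Hence every starting time is a candidate. ∎

We give two more applications. In *bandwidth allocation* [3], each instance has a known processing time and a width in $(0,1]$, and a machine can run instances of total width at most 1 simultaneously. In the *independent set* problem, weighted vertices arrive together with their edges to earlier vertices, and must be accepted or rejected on arrival. Let $N[J]$ consist of $J$ and its earlier neighbors. The order is *$\rho$-inductively independent* [1, 20] if no $N[J]$ contains an independent set of more than $\rho$ vertices.

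**Theorem 5.** *Under the assumptions of Section 2 on the process and the profits, and for fixed $\epsilon>0$ and a fixed integer $\rho\ge1$, the following exist in the black box model, with expected running time polynomial in $n$ and $\lambda$:*

*(a) a $(5+\epsilon)$-approximation for multi-stage bandwidth allocation with listed instances and nondecreasing starting times;*

*(b) a $(\rho+\epsilon)$-approximation for multi-stage independent set, if the arrival order is always $\rho$-inductively independent.*

*Proof.* We follow the proof of Theorem 3.

(a) The deferrals and the instances of width greater than $1/2$ form the problem already solved. For the other instances, multiply the coefficients of the machine rows by the widths. The proof of Lemma 1 still applies, with the load of a machine row now equal to the expected width in use. A schedule without room for $J$ is using width greater than $1/2$ at time $s(J)$, so there are at most $2M$ such schedules. Hence $3M$ schedules suffice. The values of the two linear programs sum to at least $(1-\epsilon)\mathrm{OPT}$. Run the first policy with probability $2/5$ and the second with probability $3/5$.

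(b) Let $J$ own the rows $x_J\le1$ and $\frac1\rho\sum_{I\in N[J]}x_I\le1$, which every independent set satisfies. Given an admissible $x$, go along a path and assign to each $J$ a subset of $[0,\rho)$ of measure $x_J$ that is disjoint from the subsets of its earlier neighbors. Each point of $[0,\rho)$ is then assigned to an independent set. Hence $\sum_{I\in N[J]}x_I\le\rho^2$ for every $J$, and the program is $(2,\rho)$-checkable. In the rounding, maintain $\rho M$ independent sets. If $m_J>0$, then at most $\rho M-m_J$ of them contain a neighbor of $J$. ∎

## 6 A hardness of approximation result for general packing programs

We now show that the bound on $d$ in Theorem 2 cannot be dropped, even if we ask only for a constant guarantee. The construction has several levels, and learning anything about one level requires many discoveries about the level below. In this respect it resembles the lower bound of Behnezhad, Roghani, & Rubinstein [5] for local matching algorithms, though the construction is different.

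**Theorem 6.** *For all positive integers $c$ and $C$, there is a number of stages $T$ such that the following holds for infinitely many $n$. There is a family of $T$-stage packing linear programs, with at most $n$ variables and $O(n)$ constraints per scenario and with profits between $1$ and a constant, for which no feasible fractional policy that makes at most $n^c$ calls to the black box is a $C$-approximation.*

*Proof.* Let $H=4c+1$. For $i=H,H-1,\dots,1$, define

$$Z_i=\prod_{i<j\le H}G_j^{G_j},\qquad G_i=6HC\,Z_i .$$

Let $T=G_1$. *Level* $i$ divides the stages into $G_i$ consecutive *periods* of $T/G_i$ stages each. Since $G_{i+1}$ divides $G_i$, each period of level $i$ lies within a period of level $i+1$. Let $q$ be a large prime; all asymptotic statements are for $q\to\infty$. We write $[G]=\{1,\dots,G\}$.

*The constraints.* Stage $t$ has a variable $x(t,z,g)\in[0,1]$ for each point $z$ of the plane $\mathbb F_q^2$ and each label $g\in[G_1]\times\dots\times[G_H]$. Thus $n=\Theta(q^2)$. The *mass* of a set of variables is their sum.

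At the end of each period of level $i$, a *test* $(z,\sigma)\in\mathbb F_q^2\times[G_i]$ is drawn uniformly and announced. It *catches* the variables $x(t,z,g)$ of that period with $g_i\ne\sigma$. In each stage $t$, and for each level $i$, we impose two kinds of constraints.

- **(A)** For each line in the plane and each $\sigma\in[G_i]$, the variables $x(t,z,g)$ with $z$ on the line and $g_i=\sigma$ have mass at most $2q/G_i$.
- **(B)** For each possible outcome of the next test of level $i$, the variables up to stage $t$ that are caught by this test or by earlier tests of level $i$ have mass at most $T/G_i$.

There are $O(q^2)$ constraints. Those of a stage are known when it begins, and setting its variables to zero always preserves feasibility. If each variable owns its upper bound and the constraints of its stage, scaled and truncated at that variable, then the program is $(O(n),1)$-checkable.

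*The profits.* For each period of level $i$, and each sequence of outcomes of the tests of all levels that precede it, there is a hidden *word* $u:\mathbb F_q^2\to[G_i]$. The test that ends the period is *passed* if $u(z)=\sigma$. This has probability $1/G_i$, whatever $u$ is. Level $i$ is *alive* as long as all of its tests have been passed.

The scenario ends as soon as level 1 is not alive. Until then, each variable of stage $t$ has profit $w_t=\prod_iG_i^{k_i(t)}$, where $k_i(t)$ is the number of tests of level $i$ before stage $t$. Spreading mass $q^2$ evenly over the first stage is feasible, so $\lambda=1$ is valid for large $q$.

A member of the family is a choice of all words. We define two distributions over the family. An extra level $H+1$ is always alive in the *high* distribution, and never alive in the *low* one. The words are drawn level by level, from $H$ down to 1, and independently within a level. If level $i+1$ is alive at the start of its period, a word of level $i$ is uniformly random. Otherwise it is *striped*: we choose one of the $q+1$ directions uniformly, and give each of the $q$ lines in that direction an independent uniform symbol.

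*Under the high distribution, $E[\mathrm{LP}]\ge(1-o(1))Tq^2$.* Call a word of level $i$ *balanced* if no symbol occurs more than $2q/G_i$ times on a line. By the Chernoff bound, a uniform word is balanced with probability $1-o(1)$.

Consider a policy that knows the words. As long as all levels are alive and all words so far are balanced, it sets $x(t,z,g)=1$ for each $z$, where $g$ lists the symbols of the $H$ current words at $z$. It sets all other variables to zero. Balance gives (A). A passed test catches no mass, and any test catches mass at most 1 per stage of its period. Since the policy stops at the first failed test, (B) holds.

All levels are alive at stage $t$ with probability $1/w_t$. Conditioned on this, the at most $HT$ words met so far are uniform. Each stage therefore earns $(1-o(1))q^2$ in expectation.

*Under the low distribution, always $\mathrm{LP}\le Tq^2/(2C)$.* Fix the words and a feasible solution, and let $X_t$ be the mass of stage $t$. A stage has *class* $i$ if levels $1,\dots,i$ are alive and level $i+1$ is not. Every stage that is reached has a class in $[H]$.

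Fix $i$. Let $\tilde E$ denote expectation in a modified process, in which each test of a level $j\le i$ is $(z,u(z))$, with $z$ uniform and $u$ the current word of that level. This process never ends early. On histories up to stage $t$, its likelihood ratio to the original process is $\prod_{j\le i}G_j^{k_j(t)}$ if levels $1,\dots,i$ are alive, and is zero otherwise. The remaining factors of $w_t$ have product at most $Z_i$. Hence the expected profit from stages of class $i$ is at most

$$Z_i\ \tilde E\Big[\sum_{t:\ \text{level } i+1\text{ is not alive}}X_t\Big]. \tag{9}$$

Say that $x(t,z,g)$ *agrees* if $g_i=u(z)$ for the current word $u$ of level $i$. In the stages counted in (9), this word is striped. Applying (A) to its $q$ lines shows that the agreeing mass of such a stage is at most $2q^2/G_i$.

In the modified process, each disagreeing variable is caught by the next test of level $i$ with probability $1/q^2$. By (B), the expected disagreeing mass over all stages is at most $q^2T/G_i$. Thus (9) is at most $3Z_iTq^2/G_i=Tq^2/(2HC)$. Summing over $i$ proves the claim.

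*A policy cannot tell the two distributions apart.* The tests are independent of the words. Each call to the black box, and also the real scenario, can therefore be produced with at most $T$ *queries* for single symbols of words of level 1.

We answer queries lazily. Give every word a secret uniform direction, to be used if it turns out to be striped. Initially every word is *closed*. Suppose that a closed word is queried at a new point, that fewer than $\sqrt q$ of its points have been queried before, and that none of them lies on the line through the new point in the secret direction. We then answer with a fresh uniform symbol, which is correct for both types of word.

For any other new query to a closed word, we *open* it and determine its type. At a level $i<H$, this takes at most $T$ queries to words of level $i+1$. At level $H$, we look at whether the distribution is high or low. From then on, we answer according to the conditional distribution for that type and direction.

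Consider a closed word with $k<\sqrt q$ queried points. Conditioned on everything so far, its direction is uniform among those not determined by two of these points, and there are more than $q/2$ of them. So the next query opens it with probability at most $2k/q\le2/\sqrt q$. In addition, at most one word per $\sqrt q$ queries is opened because it has too many queried points. At each level, the expected number of opened words is thus at most $3/\sqrt q$ times the expected number of queries.

It follows that the probability that any word of level $H$ is opened is at most

$$(n^c+1)\big(3T/\sqrt q\big)^H=O(q^{2c-H/2})=o(1).$$

Unless this happens, the runs under the two distributions can be coupled to be identical. The profit of any run is $O(q^2)$. Under the high distribution, the policy therefore earns at most $Tq^2/(2C)+o(q^2)$ on average, whereas the average optimum is at least $(1-o(1))Tq^2$. For large $q$, it earns less than $\mathrm{LP}/C$ on some member of the family. ∎

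The number of stages in Theorem 6 grows with $c$ and $C$, so there is no conflict with polynomial sample bounds for each fixed number of stages, such as those of [19].
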